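# Size Lower Bounds for Arbitrary Semidefinite Lipschitz Certificates of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with a certified Lipschitz constant give deterministic robustness guarantees, and they are now known to approximate every Lipschitz function. We show that they cannot always do so at the size of unconstrained networks, whichever semidefinite program proves the Lipschitz inequality. We construct a 1-Lipschitz ReLU network of polynomial size on $\mathbb R^D$ that separates two distributions with margin $\Omega(\sqrt D)$. In contrast, if a function is proved 1-Lipschitz by a semidefinite certificate of size $S$, then its means under the two distributions differ by $O(D^{1/6}\log^{5/6}(SD))$. Approximating the network therefore requires $S\ge\exp(\Omega(D^{2/5}))$. The bound is unconditional, holds at any depth and for any activation, and covers spectral normalization, LipSDP and sum-of-squares proofs. A similar bound holds for certificates computed separately at each input. Both rest on a new approximation theorem: after slight smoothing, a positive semidefinite matrix function is exponentially close to a positive semidefinite polynomial of low degree.

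## 1 Introduction

If a logit $F$ is $K$-Lipschitz, its sign at $x$ survives every perturbation of Euclidean norm below $|F(x)|/K$. Computing the best $K$ is NP-hard [26], so one trains networks for which a bound on $K$ is easy to prove. Examples are spectrally normalized networks [21], GroupSort networks [1], and networks satisfying the LipSDP inequality [9, 27]; see the survey [3]. In each case the proof is a semidefinite certificate.

How much expressive power does this cost? Huster, Chiang and Chadha [16] asked for a family of networks that represents every Lipschitz function with a tight certificate. Goujon [10] and Murari, Furuya and Schönlieb [22] recently proved that standard certified families are universal approximators when width and depth are unrestricted. This leaves the question of size:

> If a small network is Lipschitz, can it be approximated by a small network with a small semidefinite proof of a comparable Lipschitz bound?

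A lower bound for one architecture would leave this open, since a new activation or a tighter relaxation might avoid it. We answer the question negatively for all of them at once. The contributions are as follows.

- We give two distributions on the hypercube that a polynomial-size 1-Lipschitz ReLU network separates with margin $\Omega(\sqrt D)$. Any approximation of this network with certified constant $K$ needs a certificate of size at least $\exp(\Omega(D^{2/5}K^{-6/5}))/(24D)$. At polynomial size, the certified constant is thus too large by a factor $D^{1/3}$, up to logarithms.
- We prove a similar bound for verifiers that solve a semidefinite program at each input, using a fixed relaxation of the network and multipliers of bounded magnitude. At polynomial size and radius $D^{1/6}\operatorname{polylog}D$, their certified accuracy is at most $\frac12+\frac1{2D}$, for every classifier.
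- We prove the approximation theorem behind both results. Its degree is polylogarithmic in the accuracy and the matrix size, and does not depend on $D$.

### 1.1 Related works

**Expressiveness of certified networks.** Obstructions for particular activations and norms appear in [16, 1], and for $\ell_\infty$ robustness in [30]. Huang [15] bounds the depth that spectrally constrained networks need, as a function of the accuracy, for decision boundaries such as hyperplanes and spheres. Size lower bounds for other constrained architectures come from monotone circuit complexity [20] and linear extension complexity [12]. We know of no earlier superpolynomial lower bound that applies to arbitrary semidefinite Lipschitz certificates.

**Hardness of certification.** Results such as [26] concern the certification of a given network. They allow the possibility that a different network solves the same task and is easy to certify. Here the network may be chosen freely. Error-correcting codes were used to build robust classification tasks in [7]. Our pair of distributions is the one with which Holmgren and Wein [13] separate efficient tests from low-degree tests.

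**Factorization ranks.** The link between convex relaxations and matrix factorizations is due to Yannakakis [29]; see [11] for the semidefinite case. Hrubeš [14] relates the nonnegative rank of shifted Hamming distance matrices to circuit size. The closest work in method is that of Lee, Raghavendra and Steurer [19], who approximate a semidefinite factor by a low-degree square and test it against a pseudo-density. Their degree grows polynomially with the inverse accuracy, whereas we need exponentially small errors. For linear programs, such errors are achieved in [17]. Our test functional is a truncated likelihood ratio, as in pseudo-calibration [2]. We also use the rescaling idea of [4], the Powers–Størmer argument [23], and Weissler's inequality [28] combined with conformal mapping as in [8]. The forms we need are proved below.

## 2 Semidefinite certificates

### 2.1 Preliminary: notation and psd rank

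Let $\mathcal X=\{-1,1\}^D$ and let $q$ be the uniform distribution on it. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|g\|_s=(\mathbb E_q|g|^s)^{1/s}$. Let $\mathbb S^m_+$ be the cone of positive semidefinite (psd) real $m\times m$ matrices.

Put $\chi_I(x)=\prod_{i\in I}x_i$. For $z\in\mathbb C$, the noise operator is defined by $T_z\chi_I=z^{|I|}\chi_I$, and $\Pi_k$ is the projection onto degree at most $k$. Both act entrywise on matrix functions. For $\rho\in[0,1]$, $T_\rho g(x)$ is the mean of $g$ after each coordinate of $x$ is flipped independently with probability $(1-\rho)/2$. A distribution $p$ is *$k$-wise uniform* if $\mathbb E_p\chi_I=0$ for $1\le|I|\le k$.

The *psd rank* $\operatorname{rk}\kappa$ of a kernel $\kappa:\mathcal X\times\mathcal X\to[0,\infty)$ is the least $m\ge1$ such that
$$\kappa(x,y)=\operatorname{tr}\big(U(x)V(y)\big)\qquad\text{for some }U,V:\mathcal X\to\mathbb S^m_+ .$$
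A kernel defined on a rectangle $A\times B$ is extended by zero. We use three rules.

- **(R1)** Rank is subadditive under sums and submultiplicative under pointwise products, by taking direct sums and tensor products.
- **(R2)** If $u,v\ge0$, then $u(x)v(y)$ has rank 1.
- **(R3)** If $w(y)\in\mathbb R^m$, then $\sum_l\langle a_l(x),w(y)\rangle^2$ has rank at most $m$. Indeed, take $U=\sum_l a_la_l^\top$ and $V=ww^\top$.

### 2.2 Global certificates

For a function $g$, write $\delta g=g(x)-g(y)$.

**Definition 2.1.** A function $F$ has a *certificate of size $S$ for the constant $K>0$* if, for all $x,y\in\mathcal X$,
$$K^2|x-y|^2-(\delta F)^2=\kappa(x,y)+\sum_{j=1}^S\delta a_j\,\delta b_j .\tag{1}$$
Here $\operatorname{rk}\kappa\le S$, and $a_j,b_j$ are real functions with $\delta a_j\,\delta b_j\ge0$ for all $x,y$.

None of these functions is required to be efficiently computable. A certificate valid on $\mathbb R^D$ or $[-1,1]^D$ restricts to one on $\mathcal X$.

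The kernel $\kappa$ models an arbitrary semidefinite proof. Suppose each $y$ gives a feasible point $V(y)\succeq0$ of a semidefinite program. A dual solution proving that the left side of (1) is nonnegative for a given $x$ writes it as $\operatorname{tr}(U(x)V(y))$ plus a nonnegative function of $x$. The products in (1) add the slope constraints used for activations such as tanh.

Consider a network with $N$ scalar nonlinear units. Let $d=D+N$, and let $z(x)\in\mathbb R^d$ list the input and the outputs of the units. A *level-$\ell$ sum-of-squares proof* [18] writes the left side of (1) as
$$\sum_{I,J}s_{IJ}\big(z(x),z(y)\big)\,g_I(z(x))\,g_J(z(y)).\tag{2}$$
Each $s_{IJ}$ is a sum of squares of polynomials of degree at most $\ell$. Each $g_I$ is a product of at most $2\ell$ functions from a list of at most $2d$ nonnegative constraints, for example the ReLU and box inequalities. Multiples of the network's equality constraints vanish and are omitted.

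**Proposition 2.2.** *Let $F$ be computed by such a network, of any depth.*

1. *Suppose that the activations are 1-Lipschitz and the product of the spectral norms is at most $K$, or that the network satisfies LipSDP with constant $K$ and diagonal multipliers. Then $F$ has a certificate of size $d+1$. A MaxMin pair counts as one unit.*
2. *A level-$\ell$ sum-of-squares proof is a certificate of size $(2d+1)^{5\ell}$.*

The proof is in Appendix A, which also treats an activation that acts on eigenvalues.

### 2.3 Local certificates

A verifier may instead prove, separately for each $x$, that $F>0$ on a ball around $x$.

**Definition 2.3.** A *local certificate of size $S$ and radius $M$* for $F$ on $A\subset\mathcal X$ is an identity
$$F(y)=c(x)+\kappa_0(x,y)+\kappa_1(x,y)\big(M^2-|x-y|^2\big),\qquad x\in A,\ y\in\mathcal X,\tag{3}$$
where $c(x)>0$, both kernels have rank at most $S$, and $\kappa_1(x,y)\le S\,c(x)$.

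This is the form of a sum-of-squares proof from the network constraints and the ball constraint, with coefficients that depend arbitrarily on $x$. The ranks are bounded as in Proposition 2.2. The last condition limits the magnitude of the multiplier of the ball constraint.

### 2.4 Roadmap of analysis

For a distribution $p$ on $\mathcal X$, define the gap between the mean logits,
$$G(F)=\mathbb E_pF-\mathbb E_qF .$$

1. Section 3 gives an $\Omega(D)$-wise uniform $p$ and a small 1-Lipschitz network $f$ with $G(f)=\Omega(\sqrt D)$. Every coupling of $p$ and $q$ therefore moves points far.
2. Section 4 approximates smoothed psd matrix functions by psd polynomials.
3. Section 5.1 builds a *signed* coupling of $p$ and $q$ that moves points only a little. By Step 2, it is almost nonnegative on bounded kernels of small psd rank.
4. Sections 5.2 and 5.3 integrate (1) and (3) against this signed coupling.

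The proofs are collected in Section 6.

## 3 Example of data on the hypercube

The following result of Guruswami is the only non-elementary fact that we use without proof.

**Fact 3.1** ([25, Theorem 4]; see [13, Proposition 4.5]). *For every $D=42\cdot8^{i+1}$ with $i\ge1$, there is a binary linear code of length $D$ and dual distance at least $D/30$. It has a deterministic polynomial-time decoder that corrects $t=\lfloor D/60\rfloor$ errors and, on every input, returns a codeword or reports failure.*

Write the code as $\mathcal C\subset\mathcal X$ and let $p$ be uniform on $\mathcal C$. The mean $\mathbb E_p\chi_I$ vanishes unless $I$ is the support of a dual codeword. Hence $p$ is $4r$-wise uniform for the integer $r=D/128$. The task is to assign positive logits to $p$ and negative logits to $q$, with equal class weights. Set
$$f(x)=\frac1{\sqrt D}\Big(\frac t2-\min_{c\in\mathcal C}\|x-c\|_{\ell_1}\Big)_+,\qquad h=\frac{t}{2\sqrt D}\ge\frac{\sqrt D}{124}.$$

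**Proposition 3.2.** *The function $f$ is 1-Lipschitz on $\mathbb R^D$ and is computed exactly by a ReLU network of polynomial size. It equals $h$ on $\mathcal C$, and $q(f\ne0)\le2^{-D/100}$.*

Consequently $G(f)\ge\sqrt D/125$. Moreover, $\operatorname{sign}(f-h/2)$ is correct and robust at radius $\sqrt D/250$, except with probability at most $2^{-D/100}$.

## 4 Polynomial approximation of psd matrix functions

### 4.1 The approximation result

Truncating $T_\rho V$ at a low degree approximates it well in $L^2$, but may destroy positivity on a set of tiny measure. This matters because $\mathcal C$ is itself such a set. The next theorem preserves positivity everywhere.

**Theorem 4.1.** *Let $r\ge1$ be an integer and $\tau\ge1$. There is $\rho\in[0,1]$, depending only on $r$ and $\tau$, with*
$$1-\rho\le8\tau^{5/3}r^{-2/3}\tag{4}$$
*and the following property. If $11r\sqrt m\le e^\tau$, then for every $V:\mathcal X\to\mathbb S^m_+$ there is $P:\mathcal X\to\mathbb S^m_+$ of degree at most $2r$ such that*
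$$\|T_\rho V-P\|_2\le2e^{-\tau}\|V\|_2 .$$

### 4.2 Extracting squares

We apply the noise in many small steps. At each step we subtract the square of the smoothed square root. What remains is a conditional variance, so it is psd and the step can be repeated. The following lemma shows that the remainders decay geometrically, at a rate independent of the matrix size.

**Lemma 4.2.** *Let $\Psi$ be a bounded random psd matrix and $\Gamma=\mathbb E\Psi^2-(\mathbb E\Psi)^2$. Then $\Gamma\succeq0$ and*
$$|\Gamma|^2\le\tfrac12\,\mathbb E|\Psi^2|^2 .$$

### 4.3 Truncation in $L^4$

To approximate the extracted squares in $L^2$, we approximate their roots in $L^4$.

**Lemma 4.3.** *Let $0<\theta<1$, $\sigma=\frac{1-\theta}{1+\theta}$, and let $r\ge1$ be an integer. For every function $g$ from $\mathcal X$ to a Euclidean space, there is a polynomial $R$ of degree at most $r$, with values in that space, such that*
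$$\|T_\sigma g-R\|_4\le\theta^{-3/2}\exp(-2r\theta^{3/2})\,\|g\|_4 .$$

## 5 Lower bounds for certificates

In this section $p$ is any $4r$-wise uniform distribution on $\mathcal X$, with $1\le r\le D/4$.

### 5.1 The signed coupling

Given $\tau\ge1$, take $\rho$ from Theorem 4.1. For any real function $\kappa$ on $\mathcal X\times\mathcal X$, define
$$\tilde{\mathbb E}\,\kappa=\mathbb E_{x\sim p}\,\mathbb E_{y\sim q}\Big[\kappa(x,y)\sum_{|I|\le2r}\rho^{|I|}\chi_I(x)\chi_I(y)\Big].$$

**Proposition 5.1.** *This linear functional has the following properties.*

1. *$\tilde{\mathbb E}\,u(x)=\mathbb E_pu$ and $\tilde{\mathbb E}\,v(y)=\mathbb E_qv$.*
2. *$\tilde{\mathbb E}(\delta F)^2\ge G(F)^2$ for every $F$.*
3. *$\tilde{\mathbb E}|x-y|^{2n}\le\big(2(1-\rho)D+4(n-1)\big)^n$ for integers $1\le n\le2r$.*
4. *If $0\le\kappa\le L$, $\operatorname{rk}\kappa\le m$ and $11r\sqrt m\le e^\tau$, then $\tilde{\mathbb E}\,\kappa\ge-2mLe^{-\tau}$.*

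The last property uses a normalization of the factors, proved in Appendix A.

**Lemma 5.2.** *If $0\le\kappa\le L$ and $\operatorname{rk}\kappa=m$, then the $m\times m$ factors can be chosen so that $\operatorname{tr}U(x)\le L$ and $\operatorname{tr}V(y)\le m$ for all $x,y$.*

### 5.2 Global certificates

**Theorem 5.3.** *If $F$ has a certificate of size $S$ for the constant $K$, then*
$$|G(F)|\le5K\sqrt D\;r^{-1/3}\log^{5/6}(24SD).$$

For the example of Section 3, this answers the question in the introduction.

**Corollary 5.4.** *Let $p$ and $f$ be as in Section 3, and let $F$ have a certificate of size $S$ for the constant $K$.*

1. *$|G(F)|\le26KD^{1/6}\log^{5/6}(24SD)$.*
2. *If $\mathbb E_p|F-f|+\mathbb E_q|F-f|\le\sqrt D/250$, then, for an absolute constant $c_0>0$,*
$$S\ge\frac1{24D}\exp\big(c_0D^{2/5}K^{-6/5}\big).$$
3. *The accuracy certified by the Lipschitz bound at radius $M>0$ satisfies*
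$$\frac{p(F>KM)+q(F<-KM)}2\le\frac12+\frac{7D^{1/6}\log^{5/6}(48SD)}{M}.$$
4. *The expected logistic loss of $F$ is at least $\log2-7KD^{1/6}\log^{5/6}(24SD)$.*

For bounded $K$, part 2 and Proposition 2.2 force $\ell\log d=\Omega(D^{2/5})$. A network of polynomial size thus needs sum-of-squares level $\Omega(D^{2/5}/\log D)$. At any fixed level, it needs $\exp(\Omega(D^{2/5}))$ units.

Part 4 shows that the obstruction is visible in the training objective. With the Lipschitz budget $K=D^{-1/3}$, the loss of $K(f-h/2)$ tends to zero. Every certified function with the same budget and $\log S=o(D^{1/5})$ has loss at least $\log2-o(1)$.

### 5.3 Local certificates

**Theorem 5.5.** *There is an absolute constant $C_0$ such that the following holds. If $F$ has a local certificate of size $S$ and radius*
$$M\ge C_0\sqrt D\;r^{-1/3}\big(\log(SD)\log D\big)^{5/6}$$
*on $A$, then $p(A)+q(F\le0)\le1+1/D$.*

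The left side is the certified accuracy on one class plus the ordinary accuracy on the other. For the data of Section 3 and polynomial $S$, the threshold is $O(D^{1/6}\log^{5/3}D)$, although a small network is robust at radius $\Omega(\sqrt D)$.

## 6 Proofs

### 6.1 Proof in Section 3

*Proof of Proposition 3.2.* The inequality $\|\cdot\|_{\ell_1}\le\sqrt D\,|\cdot|$ gives the Lipschitz bound. Clearly $0\le f\le h$, with $f=h$ on $\mathcal C$.

Let $\nu(j)$ be the size of a Hamming ball of radius $j$. The balls of radius $t$ around codewords are disjoint, and $f(y)>0$ at a vertex $y$ only if $y$ is within Hamming distance $t/4$ of $\mathcal C$. For $j<t$ we have $\binom D{j+1}\ge2\binom Dj$, hence $\nu(j+1)\ge2\nu(j)$. Since $t\ge D/62$,
$$q(f\neq0)\le\nu(\lfloor t/4\rfloor)/\nu(t)\le2^{-3t/4}\le2^{-D/100}.$$

It remains to build the network. Make the decoder return a fixed codeword on failure, and take a Boolean circuit of polynomial size for it. Replacing its gates by $\min$, $\max$ and negation gives a ReLU network $\mathrm{Dec}:\mathbb R^D\to\mathbb R^D$ with $\mathrm{Dec}(\mathcal X)\subset\mathcal C$. Each output coordinate is 1-Lipschitz in $\ell_\infty$, so $\mathrm{Dec}$ is $D$-Lipschitz in $\ell_1$.

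Split $[-\frac12,\frac12]$ into $D+1$ equal intervals. Let $\beta_j$ be the continuous function that equals $-1$ to the left of interval $j$, equals $1$ to its right, and is linear on it. Apply it coordinatewise to get $b^j=\beta_j(x)$, and put
$$g_j(x)=\|x-\mathrm{Dec}(b^j)\|_{\ell_1}+D\sum_{i}\big(1-|b^j_i|\big).$$
Let $\Delta(x)$ be the $\ell_1$ distance from $x$ to $\mathcal C$. The sum over $i$ is the $\ell_1$ distance from $b^j$ to a nearest vertex $b$. Therefore
$$g_j(x)\ge\|x-\mathrm{Dec}(b)\|_{\ell_1}\ge\Delta(x).$$

Suppose now that $\Delta(x)<t/2$, attained at $c\in\mathcal C$. Some interval $j$ has no coordinate of $x$ in its interior, and then $b^j$ is a vertex. It agrees with $c$ wherever $c_ix_i\ge\frac12$, so it differs from $c$ in at most $2\Delta(x)<t$ places. Thus $\mathrm{Dec}(b^j)=c$ and $g_j(x)=\Delta(x)$.

It follows that $f=D^{-1/2}(t/2-\min_jg_j)_+$ on all of $\mathbb R^D$. This is a ReLU network of polynomial size. ∎

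### 6.2 Proofs in Section 4

*Proof of Lemma 4.2.* Put $A=\mathbb E\Psi^2$ and $Z=\Psi-A^{1/2}$. Then
$$\Gamma=\mathbb E(\Psi-\mathbb E\Psi)^2=\mathbb EZ^2-(\mathbb EZ)^2 .$$
So $0\preceq\Gamma\preceq\mathbb EZ^2$, and also $\Gamma\preceq A$. The Frobenius norm is monotone on psd matrices. With Jensen's inequality this gives
$$|\Gamma|^2\le|A|^2,\qquad|\Gamma|^2\le\mathbb E\operatorname{tr}Z^4.\tag{5}$$

Let $Y=\Psi+A^{1/2}$. Then $Y\succeq\pm Z$ and $\Psi^2-A=(YZ+ZY)/2$. In an eigenbasis of $Z$, with eigenvalues $z_i$, the diagonal entries of $\Psi^2-A$ are $z_iY_{ii}$, and $Y_{ii}\ge|z_i|$. Hence $\operatorname{tr}Z^4\le|\Psi^2-A|^2$. Taking expectations,
$$\mathbb E\operatorname{tr}Z^4\le\mathbb E|\Psi^2|^2-|A|^2 .$$
Adding the two inequalities in (5) proves the claim. ∎

*Proof of Lemma 4.3.* For complex $a,b$ and a uniform sign $\xi$,
$$\mathbb E|a+b\xi|^4=|a|^4+|b|^4+4|ab|^2+2\operatorname{Re}\big((\bar ab)^2\big).$$
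Replacing $b$ by $zb$ lowers this quantity by
$$(1-|z|^4)|b|^4+4(1-|z|^2)|ab|^2+2\operatorname{Re}\big((1-z^2)(\bar ab)^2\big),$$
which is nonnegative on the lens $\Lambda=\{z:|1-z^2|<2(1-|z|^2)\}$. Applying this one coordinate at a time gives Weissler's inequality: $\|T_zg\|_4\le\|g\|_4$ for scalar $g$ and $z\in\Lambda$.

For $\zeta=\frac{1+z}{1-z}$ we have $\cos\arg\zeta=(1-|z|^2)/|1-z^2|$. So $\Lambda$ corresponds to the sector $|\arg\zeta|<\pi/3$, and
$$\phi(z)=\frac{\zeta^{3/2}-1}{\zeta^{3/2}+1}$$
maps $\Lambda$ conformally onto the unit disc, with $\phi(0)=0$. Expand
$$T_{\phi^{-1}(w)}=\sum_{l\ge0}w^lB_l,\qquad|w|<1 .$$
Cauchy's estimate gives $\|B_lg\|_4\le\|g\|_4$. The function $\phi^{-1}(w)^j$ has real Taylor coefficients and vanishes to order $j$ at zero. Hence $B_l$ is a real operator whose range has degree at most $l$.

Put $\alpha=\theta^{3/2}$ and $w_0=\phi(\sigma)=\frac{1-\alpha}{1+\alpha}$. Then $w_0\le e^{-2\alpha}$ and $1-w_0\ge\alpha$. The operator $Q=\sum_{l\le r}w_0^lB_l$ satisfies
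$$\|T_\sigma g-Qg\|_4\le\frac{w_0^{r+1}}{1-w_0}\|g\|_4\le\alpha^{-1}e^{-2r\alpha}\|g\|_4 .$$

For vector-valued $g$, apply this to $\langle g,\omega\rangle$ with $\omega$ standard Gaussian, and average the fourth powers over $\omega$. Since $\mathbb E\langle v,\omega\rangle^4=3|v|^4$, the same bound holds with $R=Qg$. ∎

*Proof of Theorem 4.1.* If $\tau\ge r$, take $\rho=0$ and $P=\mathbb E_qV$. Otherwise set
$$\theta=(\tau/r)^{2/3},\qquad\sigma=\frac{1-\theta}{1+\theta},\qquad J=\lceil3\tau\rceil,\qquad\rho=\sigma^J .$$
Then $1-\rho\le2J\theta\le8\tau\theta$, which is (4).

Define $V_0=V$ and
$$\Psi_j=V_j^{1/2},\qquad V_{j+1}=T_\sigma V_j-(T_\sigma\Psi_j)^2 .$$
Apply Lemma 4.2 to $\Psi_j$ evaluated at a noisy copy of $x$. It gives $V_{j+1}(x)\succeq0$ and $|V_{j+1}(x)|^2\le\frac12T_\sigma(|V_j|^2)(x)$. Since $T_\sigma$ preserves means, $\|V_j\|_2\le2^{-j/2}\|V\|_2$. The recursion telescopes to
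$$T_\rho V=V_J+\sum_{j=0}^{J-1}T_\sigma^{\,J-1-j}\big[(T_\sigma\Psi_j)^2\big].\tag{6}$$

By Lemma 4.3, there are symmetric matrix polynomials $R_j$ of degree at most $r$ with
$$\|T_\sigma\Psi_j-R_j\|_4\le\varepsilon\|\Psi_j\|_4,\qquad\varepsilon=re^{-2\tau}\le1 .$$
Put
$$P=\sum_{j=0}^{J-1}T_\sigma^{\,J-1-j}\big[R_j^2\big].$$
The operator $T_\sigma$ preserves positivity and does not raise the degree. So $P$ is psd everywhere and has degree at most $2r$.

We have $|X^2-Y^2|\le|X-Y|(|X|+|Y|)$ for matrices $X,Y$, and $|\Psi_j|^2=\operatorname{tr}V_j\le\sqrt m\,|V_j|$. Hölder's inequality therefore gives
$$\|(T_\sigma\Psi_j)^2-R_j^2\|_2\le\varepsilon(2+\varepsilon)\|\Psi_j\|_4^2\le3\varepsilon\sqrt m\;2^{-j/2}\|V\|_2 .$$
Since $T_\sigma$ contracts $L^2$, summing in (6) yields
$$\|T_\rho V-P\|_2\le\big(2^{-J/2}+11\varepsilon\sqrt m\big)\|V\|_2\le2e^{-\tau}\|V\|_2 .\qquad∎$$

### 6.3 Proofs in Section 5

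*Proof of Proposition 5.1.* By definition,
$$\tilde{\mathbb E}\,[u(x)v(y)]=\mathbb E_p\big[u\cdot\Pi_{2r}T_\rho v\big].\tag{7}$$
Since $p$ is $4r$-wise uniform, every polynomial $g$ of degree at most $2r$ satisfies
$$\mathbb E_pg=\mathbb E_qg,\qquad\mathbb E_p|g|^2=\mathbb E_q|g|^2.\tag{8}$$
Part 1 follows from (7) and (8).

The same two identities give $|\tilde{\mathbb E}[u(x)v(y)]|\le(\mathbb E_pu^2)^{1/2}\|v\|_2$. Take $u=F-\mathbb E_pF$ and $v=F-\mathbb E_qF$. By part 1,
$$\tilde{\mathbb E}(\delta F)^2=G(F)^2+\mathbb E_pu^2+\mathbb E_qv^2-2\tilde{\mathbb E}[u(x)v(y)]\ge G(F)^2 .$$
This is part 2.

For part 3, note that $|x-y|^{2n}=(2D-2\langle x,y\rangle)^n$ has degree at most $2r$ in $y$, so the truncation has no effect. Thus $\tilde{\mathbb E}|x-y|^{2n}=\mathbb E(4Z)^n$, where $Z$ is binomial with $D$ trials and success probability $\eta=(1-\rho)/2$. Summing over one index at a time,
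$$\mathbb EZ^n=\sum_{i_1,\dots,i_n}\eta^{\#\{i_1,\dots,i_n\}}\le(D\eta+n-1)^n .$$

For part 4, take the factors from Lemma 5.2, so that $|U|\le L$ and $|V|\le m$. Let $P$ be given by Theorem 4.1. By (7),
$$\tilde{\mathbb E}\,\kappa=\mathbb E_p\operatorname{tr}(UP)+\mathbb E_p\operatorname{tr}\big(U\,\Pi_{2r}(T_\rho V-P)\big).$$
The first term is nonnegative. By Cauchy–Schwarz and (8), the second has absolute value at most $L\|T_\rho V-P\|_2\le2mLe^{-\tau}$. ∎

*Proof of Theorem 5.3.* By scaling, assume $K=1$. Take $\tau=\log(24SD)$, so that $11r\sqrt S\le e^\tau$. Every term on the right of (1) lies in $[0,4D]$. In particular, Proposition 5.1 gives $\tilde{\mathbb E}\,\kappa\ge-8SDe^{-\tau}$.

Consider one product $\delta a\,\delta b$. Because it is nonnegative, the points $(a(x),b(x))$ are totally ordered coordinatewise. Evaluating the product at the largest and smallest of them shows that their bounding rectangle $\mathcal R$ has area at most $4D$. Also,
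$$\delta a\,\delta b=\iint_{\mathcal R}\Big[\mathbf 1_{\{a(x)>s,\ b(x)>s'\}}\mathbf 1_{\{a(y)\le s,\ b(y)\le s'\}}+(x\leftrightarrow y)\Big]\,ds\,ds' .$$
Both kernels in the integrand have rank 1 and are bounded by 1. Hence $\tilde{\mathbb E}[\delta a\,\delta b]\ge-16De^{-\tau}$.

Apply $\tilde{\mathbb E}$ to (1), and use parts 2 and 3 of Proposition 5.1 together with (4):
$$G(F)^2\le2(1-\rho)D+24SDe^{-\tau}\le16D\tau^{5/3}r^{-2/3}+1\le17D\tau^{5/3}r^{-2/3}.\qquad∎$$

*Proof of Corollary 5.4.* Part 1 is Theorem 5.3 with $r=D/128$. Under the hypothesis of part 2 we have $G(F)\ge\sqrt D/250$, and part 1 gives the claim with $c_0=6500^{-6/5}$.

For part 3, let $\bar F$ be $F$ clipped to $[-KM,KM]$. Then
$$(\delta F)^2-(\delta\bar F)^2=\delta(F+\bar F)\,\delta(F-\bar F)\ge0,$$
so $\bar F$ has a certificate of size $S+1\le2S$. If the certified accuracy is $\frac12+\alpha$, then $G(\bar F)\ge4KM\alpha$. Now apply part 1 to $\bar F$.

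For part 4, we use the inequality of Cheng and Cloninger [6] between the logistic loss and the mean logit gap:
$$\tfrac12\mathbb E_p\log(1+e^{-F})+\tfrac12\mathbb E_q\log(1+e^{F})\ge\log2-\tfrac14G(F).$$
It follows from $1+e^s\ge2e^{s/2}$. Part 1 completes the proof. ∎

*Proof of Theorem 5.5.* Let $B=\{F\le0\}$. If $M^2\ge4D$, then (3) forces $A$ or $B$ to be empty, and the claim holds. So assume $M^2<4D$, and put
$$n=\lceil\log_2(8D^2S^2)\rceil,\qquad H=S^2(4D)^{2n},\qquad\tau=\log(24D^2H^2).$$
Then $n\le\tau=O(\log(SD)\log D)$. For $C_0$ large enough, the hypothesis gives
$$M^2\ge40D\tau^{5/3}r^{-2/3}.$$
This has three consequences: $M\ge1$; $n\le\tau\le r$, because $M^2<4D$; and $M^2\ge4(1-\rho)D+8n$, by (4).

Let $u=|x-y|^2/M^2$. Part 3 of Proposition 5.1 gives $\tilde{\mathbb E}u^n\le2^{-n}$. Call a nonnegative kernel *admissible* if its rank and its maximum are at most $H$. By part 4, $\tilde{\mathbb E}$ is at least $-2H^2e^{-\tau}$ on every admissible kernel.

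On $A\times B$ define $\lambda=\kappa_1/c(x)$ and $\kappa=(\kappa_0-F(y))/c(x)$, and extend both by zero. Then (3) becomes
$$\mathbf 1_{A\times B}+\kappa+M^2\lambda(1-u)=0.\tag{9}$$
The kernel $\kappa$ has rank at most $S+1$, and (9) bounds it by $4DS$. So it is admissible.

To control the last term of (9), we show that $\Xi=n\lambda(1-u)+S^2u^n$ is admissible. Expanding the products verifies the identity
$$\Xi=\lambda\Big[1+(1-u)^2\sum_{j=0}^{n-2}(n-1-j)u^j\Big]+(S^2-\lambda)u^n .$$
By Lemma 5.2, $\lambda=\operatorname{tr}(UV)$ with $\operatorname{tr}U\le S$ and $\operatorname{tr}V\le S$. Therefore
$$S^2-\lambda=S(S-\operatorname{tr}U)+\operatorname{tr}\big(U(S\cdot\mathrm{Id}-V)\big)$$
has rank at most $S+1$. On $\mathcal X\times\mathcal X$, both $u$ and $(1-u)^2$ are sums of squares of functions affine in $y$, so they have rank at most $D+1$ by (R3). Rule (R1) now gives $\operatorname{rk}\Xi\le3Sn(D+1)^n\le H$. Finally, $\Xi\le nS+S^2(4D)^n\le H$.

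In (9), substitute
$$\mathbf 1_{A\times B}=\mathbf 1_A(x)+\mathbf 1_B(y)-1+\mathbf 1_{A^c\times B^c},\qquad\lambda(1-u)=\frac{\Xi-S^2u^n}{n},$$
and apply $\tilde{\mathbb E}$. Since $M^2/n\le4D$, we obtain
$$
\begin{aligned}
p(A)+q(B)-1&=-\tilde{\mathbb E}\,\mathbf 1_{A^c\times B^c}-\tilde{\mathbb E}\,\kappa-\frac{M^2}n\tilde{\mathbb E}\,\Xi+\frac{M^2S^2}n\tilde{\mathbb E}\,u^n\\
&\le12DH^2e^{-\tau}+4DS^22^{-n}\le\frac1D .\qquad∎
\end{aligned}
$$

## 7 Conclusion and discussion

A small Lipschitz network need not have any approximation with a small semidefinite certificate of a comparable constant. The obstruction is the psd rank of the Lipschitz inequality, so it persists when the activation, the depth or the semidefinite relaxation is changed.

Several questions remain. We do not know whether the exponents $1/6$ and $2/5$ are optimal. The trivial upper bound on the size of a certificate on $\mathcal X$ is $2^D$. We also do not know whether the magnitude condition in Definition 2.3 can be removed.

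Our theorems concern proofs of the forms (1) and (3). They make no claim about relaxations of the gradient norm [5], verifiers that insert input-dependent bounds on hidden units as in [24], branch and bound, or randomized smoothing. Finally, the data are built from a code, and it is open whether a comparable gap occurs for natural distributions.

## Appendix A. Proofs of technical statements

*Proof of Proposition 2.2.* Let $v_j$ and $o_j$ be the input and output of unit $j$. These, the layer outputs and $F$ are all affine in $z$.

Under the spectral norm bound, telescoping through the layers writes the left side of (1) as a nonnegative combination of terms of three types:
$$|\delta x|^2,\qquad\|W\|_{\mathrm{op}}^2|\delta g|^2-|W\delta g|^2,\qquad(\delta v_j)^2-(\delta o_j)^2=\delta(v_j+o_j)\,\delta(v_j-o_j).$$
Here $g$ is the input to a layer with weight matrix $W$. The first two types add up to a psd quadratic form in $\delta z$, which has rank at most $d+1$ by (R3) with $w(y)=(1,z(y))$. The third type gives $N$ nonnegative products. A MaxMin pair acts, after a rotation, as the identity on one coordinate and the absolute value on the other, so the same argument applies to it.

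For activations with slopes in $[0,1]$, LipSDP states that
$$K^2|\delta x|^2-(\delta F)^2-\sum_j\lambda_j\,\delta o_j\,\delta(v_j-o_j)$$
is a psd quadratic form in $\delta z$, for some $\lambda_j\ge0$. This again has the form (1), which proves part 1.

For part 2, let $w(y)$ list the monomials of degree at most $\ell$ in $z(y)$. By (R1)–(R3), each term of (2) has rank at most $(d+1)^\ell$. There are at most $(2d+1)^{4\ell}$ terms. ∎

The definition also covers activations that are not scalar. For example, consider the layer $X\mapsto X_+$ that takes the psd part of a symmetric $k\times k$ matrix $X=X_+-X_-$. It contributes
$$|\delta X|^2-|\delta X_+|^2=|\delta X_-|^2+2\operatorname{tr}\big(X_+(x)X_-(y)\big)+2\operatorname{tr}\big(X_-(x)X_+(y)\big).$$
Once the entries of $X_+$ are included in $z$, this adds at most $2k$ to the rank.

*Proof of Lemma 5.2.* If $\kappa=0$, take $U=V=0$. Otherwise the matrices $V(y)$ have no common null vector, since compressing both factors to its orthogonal complement would lower the rank. So their convex hull contains a positive definite matrix.

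Let $V_*$ maximize the determinant over this hull. Differentiating $\log\det$ at $V_*$ in the direction $V(y)-V_*$ gives $\operatorname{tr}(V_*^{-1}V(y))\le m$. Also, $\operatorname{tr}(U(x)V_*)$ is a convex combination of values of $\kappa$, so it is at most $L$. The factors $V_*^{1/2}UV_*^{1/2}$ and $V_*^{-1/2}VV_*^{-1/2}$ therefore have the required properties. ∎
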